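# Reinforcement Learning in the continuous case without boundary controllability: the Optimistic Finite-Element algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies reinforcement learning for discounted control problems in continuous state and time, stopped at the exit from a bounded domain. The convergence theorem for the Finite-Element Reinforcement Learning of Munos (1996) gives no rate. It also assumes that the system can be steered both inward and outward at every boundary point.

We give a direct finite-element algorithm that needs no hypothesis on the dynamics at the boundary. On any Lipschitz domain, from observations of resolution $\delta$, its error after an explicit number of sweeps is at most $C\omega(\delta)$, up to the boundary. Here $\omega(\delta)$ is $\delta$ plus the modulus of continuity of the value function. The algorithm therefore converges uniformly if and only if the value function is continuous. For every problem, the bound is optimal up to a constant factor.

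Then we prove the same bound for controlled diffusions with a continuous value function, however degenerate the noise.

## 1 INTRODUCTION

In this paper, we determine when, and how accurately, the value function $V$ of an exit-time control problem can be learned uniformly from local observations of trajectories. Our starting point is Theorem 4 of Munos (1996), the convergence of the *Finite-Element Reinforcement Learning* (FERL) as the mesh is refined. That theorem assumes deterministic dynamics $f$ with speed bounded away from zero, a domain $O$ of class $\mathcal C^2$, a Lipschitz terminal reinforcement, and the controllability condition

$$\exists\nu>0,\ \forall x\in\partial O,\ \exists u,u':\qquad f(x,u)\cdot\vec n(x)\le-\nu,\quad f(x,u')\cdot\vec n(x)\ge\nu, \tag{1}$$

where $\vec n$ is the outward normal. Condition (1) is restrictive. For a double integrator, for instance, it fails in every bounded smooth domain.

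Munos and Bourgine (1997) and Munos (2000) extended the approach to diffusions and to a general class of algorithms. Convergence proofs of this kind follow Barles and Souganidis (1991). They rest on a comparison principle, which is obtained from conditions on the dynamics at the boundary (Barles and Perthame (1990), Barles and Rouy (1998)). Conditions at the boundary also underlie the error bounds of Baier, Chahma and Lempio (2007) and of Picarelli, Reisinger and Rotaetxe Arto (2017), and the convergence theorems of Carlini, Picarelli and Silva (2025). Recent learning guarantees for diffusions, such as those of Mou (2026) and of Bayraktar, Kara, Pradhan and Yüksel (2026), concern discounted or ergodic criteria rather than exit problems.

The closest work that avoids controllability comes from viability theory. Saint-Pierre (1994) and Cardaliaguet, Quincampoix and Saint-Pierre (2000) slightly enlarge a known deterministic dynamics. In this way the latter approximate possibly discontinuous value functions, and they give convergence estimates. Altarovici, Bokanowski and Zidani (2013) remove state constraints by adding a variable. To our knowledge, a uniform error bound by the modulus of $V$ itself, with no condition on the boundary dynamics, has not been obtained before, either for deterministic systems or for diffusions. This bound and its optimality are the contribution of the paper.

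Several tools are borrowed. The enlargement of the dynamics comes from the viability algorithms, and updates that never decrease a value were used by Lauer and Riedmiller (2000). The proofs use the inward shift of Soner (1986), inf-convolution (Lasry and Lions (1986)), the regularization method of Krylov (1999), and a theorem of Bárány and Grinberg (1981). The last serves only to allow long time steps without convexity. See Sandberg (2009) for earlier work on first-order accuracy in that situation.

Section 2 defines the control problem.

Section 3 collects the properties of the value function that we need.

Section 4 presents the algorithm and the main theorem.

Section 5 shows that the bound is optimal and compares it with the error of FERL.

Section 6 treats diffusions. The proofs are in appendix A.

## 2 THE CONTROL PROBLEM

Let $O\subset\mathbb R^d$ be bounded and open, and let $U$ be a compact metric space. A measurable control $u(\cdot)$ with values in $U$ drives the state by $\dot x(t)=f(x(t),u(t))$. Let $\tau=\inf\{t\ge0:x(t)\notin\bar O\}$, which may be infinite. Fix $\gamma\in(0,1)$ and put $\beta=\ln(1/\gamma)$. For $x(0)=x\in\bar O$, the reinforcement functional and the value function are

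$$J(x;u(\cdot))=\int_0^\tau\gamma^t r(x(t),u(t))\,dt+\gamma^\tau R(x(\tau)),\qquad V(x)=\sup_{u(\cdot)}J(x;u(\cdot)).$$

**Hyp. 1** *For a known constant $K\ge1$, the functions $f$ and $r$ are continuous on $\mathbb R^d\times U$, bounded by $K$ and $K$-Lipschitz in $x$. The function $R:\partial O\to\mathbb R$ is bounded by $K$.*

Thus $|V|\le M:=K+K/\beta$. The second hypothesis, a form of the condition of Soner (1986), concerns only the domain. We write $B(x,s)$ for a closed ball.

**Hyp. 2** *There are $c\in(0,1]$, $s_0>0$ and a $\mathcal C^2$ map $\eta:\mathbb R^d\to B(0,1)$, with bounded first and second derivatives, such that*
$$B(x+s\eta(x),cs)\subset\bar O\qquad\text{for all }x\in\bar O,\ 0<s\le s_0.$$

Every bounded Lipschitz domain satisfies Hyp. 2. Indeed, take $\eta=\sum_j\chi_je_j$, where the $e_j$ are the axes of the local interior cones and $(\chi_j)$ is a smooth partition of unity. For $|w|\le1$, the displacement $s(\eta(x)+cw)$ is the sum of the steps $s\chi_j(x)(e_j+cw)$. When $c$ and $s$ are small, each step keeps the point in $\bar O$.

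Throughout, the constants $C,C_1,\dots$, the implicit constants in $O(\cdot)$, and the meaning of "small $\delta$" depend only on $d$, $K$, $\gamma$ and the constants of Hyp. 2. They do not depend on the regularity of $V$.

## 3 STUDY OF THE VALUE FUNCTION

### 3.1 TWO DYNAMIC PROGRAMMING INEQUALITIES

Suppose that the trajectory $y(\cdot)$ from $y$ under a constant control $u$ stays in $\bar O$ on $[0,T]$. Concatenation of controls gives

$$V(y)\ge\int_0^T\gamma^t r(y(t),u)\,dt+\gamma^TV(y(T)). \tag{2}$$

Let $\Gamma\subset\partial O$ be the set of the exit points $x(\tau)$ of all trajectories with $\tau<\infty$. From such a point, the remainder of the control exits at once. Hence

$$V\ge R\quad\text{on }\Gamma. \tag{3}$$

This inequality may fail on the rest of $\partial O$.

### 3.2 THE MODULUS

For $s>0$, define

$$\omega(s)=s+\sup\{|V(x)-V(y)|:\ x,y\in\bar O,\ |x-y|\le s\}.$$

Then $\omega(s)\to0$ as $s\to0$ exactly when $V$ is continuous on $\bar O$.

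**Lemma 1** *Under Hyp. 1 and 2, $\omega(\lambda s)\le C\lambda\,\omega(s)$ for all $s>0$ and $\lambda\ge1$.*

The next statement is essentially due to Soner (1986). It shows that our results cover the problems of Munos (1996).

**Proposition 2** *Suppose in addition that $\partial O$ is $\mathcal C^2$, that $R$ is Lipschitz and that (1) holds. Then $V$ is Hölder continuous on $\bar O$, and it is Lipschitz if $\beta$ is large enough.*

Continuity does not require (1). In the unit disc with $f\equiv(1,0)$, $r=1$ and $R=0$, the only velocity is tangent to the boundary at two points, and $V$ is $\frac12$-Hölder on $\bar O$.

## 4 THE OPTIMISTIC FINITE-ELEMENT REINFORCEMENT LEARNING

### 4.1 PRESENTATION

The learner knows $K$, $\gamma$ and a resolution $\delta$. It does not know $f$, $r$, $R$ or $O$. It receives a sequence of *records* of two kinds.

- A *motion record* $(x,v,\rho)$ *represents* $(z,u)\in\bar O\times U$ if $|x-z|$, $|v-f(z,u)|$ and $|\rho-r(z,u)|$ are all at most $\delta$.
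- An *exit record* $(x,\rho)$ *represents* $z\in\Gamma$ if $|x-z|$ and $|\rho-R(z)|$ are at most $\delta$.

For example, let a trajectory go from $x$ to $y$ under the constant control $u$ in time $t\le\delta/K^2$. Then $(x,(y-x)/t,r(x,u))$ represents every $(z,u)$ with $z\in\bar O$ and $|z-x|\le\delta/(2K)$. The definition also leaves room for measurement errors.

**Hyp. 3** *Every record represents at least one element of $\bar O\times U$ or of $\Gamma$. The sequence is divided into consecutive finite blocks, called sweeps. Every $(z,u)\in\bar O\times U$ is represented in every sweep, and every $z\in\Gamma$ is represented in the first sweep.*

This is the counterpart of the exploration hypothesis of Munos (1996, Hyp. 7). Under the assumptions of that paper, the simplex crossings and boundary hits used by FERL form such sweeps, at a resolution that tends to zero with the mesh. The order within a sweep is arbitrary, and a sweep may be replayed.

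The algorithm differs from FERL in three ways. A record updates all the vertices near it, including those just outside $\bar O$. The observed velocity may be changed by $O(\delta)$ in the most favourable direction. An observed exit is treated as an option, which a vertex takes only if this increases its value.

### 4.2 THE ALGORITHM

Take a locally finite triangulation of $\mathbb R^d$ whose simplexes have diameter at most $h$. No condition on their shape is needed. The function $V_n$ is the piecewise linear interpolant of one number per vertex. Put $a=(5d+6)K$ and start from $V_0\equiv-M$.

When a record with position $x$ arrives, update every vertex $\xi$ with $|\xi-x|\le a\delta$ and leave the others unchanged.

- For an exit record $(x,\rho)$:
$$V_{n+1}(\xi)=\max\{V_n(\xi),\ \rho\}. \tag{4}$$
- For a motion record $(x,v,\rho)$:
$$V_{n+1}(\xi)=\max\Big\{V_n(\xi),\ \ \delta\rho+\gamma^\delta\max_{w\in\{-1,1\}^d}V_n\big(\xi+\delta v+4K^2\delta^2w\big)\Big\}. \tag{5}$$

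Only the vertices within $(a+1)\delta$ of $\bar O$ ever change. The method is direct: it stores no model, and a record can be discarded once it has been used.

**Theorem 3 (Error of the algorithm)** *Suppose that Hyp. 1, 2 and 3 hold, that $\delta$ is small and that $h^2\le\delta^3/\ln(1/\delta)$. After $1+\lceil\ln(1/\delta)/(\beta\delta)\rceil$ sweeps, and at all later steps $n$,*

$$\boxed{-C\delta\ \le\ V_n(x)-V(x)\ \le\ C\,\omega(\delta)\qquad\text{for all }x\in\bar O.} \tag{6}$$

*Consequently, these iterates converge to $V$ uniformly on $\bar O$ as $\delta\to0$ if and only if $V$ is continuous on $\bar O$.*

**Remark 1.** The theorem assumes no controllability, no lower bound on the speed, no convexity of $f(x,U)$, no regularity of $R$ and no relation between $\beta$ and $K$. In the setting of Munos (1996), Proposition 2 turns (6) into an algebraic rate.

**Remark 2.** The bound holds up to the boundary, which is not possible for FERL. Suppose that (1) holds, $r=1$ and $R=0$. Then $V\equiv1/\beta$, while FERL gives the value $0$ to any vertex on $\partial O$. Its convergence must therefore be understood on compact subsets of $O$, as in Munos (2000).

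**Remark 3.** Let $V$ be Lipschitz and $U$ finite. Accuracy $\epsilon$ then takes on the order of $\epsilon^{-d}$ distinct motion records. In terms of the mesh, the error is at most of order $(h^2\ln(1/h))^{1/3}$. The exponent $2/3$ reflects the familiar balance between time step and interpolation error in semi-Lagrangian schemes, and we do not claim it as new in itself.

## 5 OPTIMALITY OF THE BOUND

The right-hand side of (6) cannot be improved, at any problem, by any method that uses the same information.

**Theorem 4 (Lower bound)** *Consider a problem satisfying Hyp. 1 and 2, and records satisfying Hyp. 3 at resolution $\delta/2$, where $\delta\le1$. Let $\hat V:\mathbb R^d\to\mathbb R$ be any estimate computed from them. Then there is a problem, with domain $O'$ and value function $V'$, for which the same records satisfy Hyp. 3 at resolution $\delta$ and*
$$\sup_{\bar O'}|\hat V-V'|\ge\omega(\delta)/C.$$
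*It is obtained from the given problem by a translation, or by adding constants to $r$ and $R$. It has the same modulus $\omega$, and satisfies Hyp. 1 and 2 with $K+1$ in place of $K$.*

**Remark 4.** The Hölder rates remain optimal when $O$ is known and the trajectories are observed exactly. Take $O=(-1,1)$, a single control, $r=0$, $R=1$ and $\beta=\alpha\in(0,1]$. For $f(x)=x$ near $\bar O$, we have $V(x)=|x|^\alpha$. For $f(x)=x+(\delta/4-|x|)^+$, the value at $0$ is $\gamma(\delta/4)^\alpha$. Observations made outside $(-\delta/4,\delta/4)$ can form sweeps for both problems, and they do not distinguish them.

FERL is less accurate on the same mesh, even under its own hypotheses and far from the boundary. The cause is the usual numerical diffusion. Cho and Kim (2026) give a related example for finite differences.

**Proposition 5 (Error of FERL)** *There is a problem in the unit disc, satisfying the assumptions of Munos (1996) and with $V$ Lipschitz, for which the following holds. On suitable regular meshes of small size $h$, the FERL iterates started from zero satisfy*
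$$\liminf_{n\to\infty}V_n^{\rm FERL}(0)-V(0)\ge\sqrt h/C.$$

To reach accuracy $\epsilon$ in this example, FERL needs at least of the order of $\epsilon^{-4}$ vertices, each with its own observations. The algorithm of Section 4 needs $O(\epsilon^{-2})$ distinct records and $O(\epsilon^{-3}\ln(1/\epsilon))$ vertices.

## 6 THE STOCHASTIC CASE

Let the state now follow
$$dY_t=f(Y_t,u_t)\,dt+\sigma(Y_t,u_t)\,dW_t.$$
The $d\times d$ matrix $\sigma$ is continuous, bounded by $K$ and $K$-Lipschitz in $x$, for the Frobenius norm. It may be singular anywhere. A control consists of a filtered probability space, a Brownian motion $W$ and a progressively measurable process $u$. We set $V=\sup\mathbb EJ$. The set $\Gamma$ is now the smallest closed set that contains $Y_\tau$ almost surely on $\{\tau<\infty\}$, for all starting points and controls.

Assume that $R$ and $V$ are continuous. We use two standard facts about this weak formulation (see El Karoui and Tan (2013)).

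- The dynamic programming inequality (2) holds in expectation, for any bounded stopping time $T$ such that $Y$ stays in $\bar O$ on $[0,T]$.
- Conditionally on its position at a finite stopping time, the future of a controlled process is almost surely a controlled process started from that position.

Applied at $\tau$, the second fact gives $V(Y_\tau)\ge R(Y_\tau)$ almost surely on $\{\tau<\infty\}$. Inequality (3) follows by continuity.

A motion record now has the form $(x,v,S,\rho)$. To represent $(z,u)$, it must also satisfy $|S-\sigma(z,u)H|\le\delta$ for some orthogonal matrix $H$.

Use a triangulation whose vertices form a lattice and which is invariant under that lattice, such as the Kuhn triangulation. Take $h\le\delta^4$ and $t=\delta^5$. Keep the initialization and rule (4), and replace (5) by

$$V_{n+1}(\xi)=\max\Big\{V_n(\xi),\ \ t\rho+\gamma^t\max_{|v'-v|\le\delta,\ |S'-S|\le\delta}\mathbb E\,V_n(\xi+tv'+S'W_t)\Big\}. \tag{7}$$

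The output is $\tilde V_n=V_n*k_\delta$. Here $k_\delta(x)=\delta^{-d}k(x/\delta)$, and $k$ is a fixed smooth probability density supported in $B(0,1)$.

**Theorem 6 (Degenerate diffusions)** *In this setting, suppose that Hyp. 1, 2 and 3 hold, that $R$ and $V$ are continuous and that $\delta$ is small. After $1+\lceil\delta^{-6}\rceil$ sweeps, and at all later steps $n$,*
$$-C\delta\le\tilde V_n-V\le C\,\omega(\delta)\qquad\text{on }\bar O.$$

Since $\tilde V_n$ is continuous, the continuity of $V$ is again necessary for uniform convergence. Theorem 4 holds in this setting with the same proof.

**Remark 5.** Motion records can be obtained from trajectories. Fix $(x,u)$. Pool pieces of trajectories run under $u$ inside $\bar O\cap B(x,\delta^2/C)$, with total duration $T_0$. Let $v$, $S^2$ and $\rho$ be the total displacement, quadratic variation and running reinforcement, each divided by $T_0$, with $S$ positive semidefinite.

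The matrix square root is $\frac12$-Hölder, and $(\sigma\sigma^\top)^{1/2}=\sigma H$ for an orthogonal $H$. So $S$ and $\rho$ are accurate to $\delta/2$. The error in $v$ is $O(\delta^2)$ plus $1/T_0$ times a continuous martingale whose coordinates have bracket at most $K^2T_0$. By the exponential martingale inequality, this error is at most $\delta/2$ with probability at least $1-\epsilon$ when $T_0\ge C\delta^{-2}\ln(2/\epsilon)$.

For finite $U$, a union bound shows that an observation time $C|U|\delta^{-d-2}\ln(2|U|/(\delta\epsilon))$ gives all the motion records of a sweep with probability at least $1-\epsilon$. The sweep can then be replayed.

## 7 CONCLUSION

On a Lipschitz domain, the value function can be learned uniformly exactly when it is continuous. Its own modulus gives the best accuracy attainable from observations of a given resolution. The behaviour of the dynamics at the boundary affects this accuracy only through that modulus, for deterministic systems and degenerate diffusions alike.

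Several questions remain. As in Munos (1996), exploration is assumed, and the theorems concern the value function rather than the performance of a learned policy. The mesh size and the number of sweeps in Section 6 have not been optimized.

## A APPENDIX: PROOFS

The two sides of (6) are proved separately. For the upper bound, we shift and regularize $V$ to obtain a function that the updates cannot exceed by more than $C\omega(\delta)$ (section A.3). For the lower bound, we show that the updates can follow any true trajectory within a tube of width $O(\delta)$ (section A.4). Section A.5 treats diffusions and section A.6 proves the results of Section 5.

### A.1 SOME DEFINITIONS

For $x\in\mathbb R^d$, let $[x]$ be a random vertex of a simplex containing $x$, drawn with the barycentric coordinates of $x$ as probabilities. Then
$$V_n(x)=\mathbb EV_n([x]),\qquad [x]=x+\zeta,\qquad\mathbb E\zeta=0,\qquad|\zeta|\le h.$$
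When $x$ is random, the draw is made conditionally on all the other variables.

The sequence $V_n$ is nondecreasing. By induction on the rules, $-M\le V_n\le C$.

### A.2 PROPERTIES OF THE MODULUS

**Proof of Lemma 1.** Let $x,y\in\bar O$ and $\ell=|x-y|\le\lambda s$. If $\ell$ exceeds a small constant, then $|V(x)-V(y)|\le2M\le C\lambda s$.

Otherwise put $t=2\ell/c$, so that $t\le s_0$ and $t\,{\rm Lip}(\eta)\le1$. Consider the polygonal line through $x$, $x+t\eta(x)$, $y+t\eta(y)$ and $y$. Its middle segment has length at most $2\ell=ct$, so the whole line lies in $\bar O$ by Hyp. 2. Its length is at most $C\ell$. Cutting it into at most $C\lambda$ pieces of length at most $s$ gives the result. ∎

**Proof of Proposition 2.** In this proof, constants may also depend on $\nu$, $\partial O$ and ${\rm Lip}(R)$. Let $\varphi$ be the signed distance to $\partial O$, positive in $O$. By (1), we can choose $b>0$ with two properties. First, $\varphi$ is $\mathcal C^2$ on $\{|\varphi|\le4b\}$. Second, if $0\le\varphi(y)\le2b$, some $u$ satisfies $f(x',u)\cdot D\varphi(x'')\ge\nu/2$ for all $x',x''\in B(y,b)$.

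Let $x,y\in\bar O$ with $|x-y|\le\ell$, where $\ell$ is small. If $\varphi(y)\le2b$, apply this $u$ from $x$ for the time $4\ell/\nu$. The trajectory stays in $\bar O$ and reaches a point $x^*$ with
$$D\varphi(y)\cdot(x^*-y)\ge\ell,\qquad|x^*-y|\le C\ell.$$
If $\varphi(y)>2b$, put $x^*=x$. In both cases $V(x)\ge V(x^*)-C\ell$.

Apply the same arbitrary control from $x^*$ and from $y$, up to a small constant time $t_*$. Then $x(t)-y(t)=x^*-y+O(t\ell)$. In the first case,
$$\varphi(x(t))-\varphi(y(t))\ge\ell-C(t+\ell)\ell>0.$$
In the second case neither trajectory reaches $\partial O$. So $x(\cdot)$ does not exit before $y(\cdot)$. If $y(\cdot)$ exits by time $t_*$, an outward control makes $x(\cdot)$ exit within a further time $C\ell$, and the total reinforcements differ by $O(\ell)$. Otherwise we compare the values at time $t_*$. This gives
$$\omega(\ell)\le C\ell+\gamma^{t_*}\omega(C_0\ell),$$
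where $t_*>0$ and $C_0>1$ do not depend on $\beta$. Iterate until $C_0^j\ell$ is no longer small. We obtain $\omega(\ell)\le C_\alpha\ell^\alpha$ for every $\alpha\in(0,1]$ with $\gamma^{t_*}C_0^\alpha<1$. ∎

### A.3 THE UPPER BOUND

#### A.3.1 A majorant

Put $s=8(a+1)\delta/c$ and $p(x)=x+s\eta(x)$, and let
$$\mathcal N=\{x:\ {\rm dist}(x,\bar O)\le cs/8\}.$$
Every updated vertex lies in $\mathcal N$. For small $\delta$, the map $p$ is $2$-Lipschitz. Hyp. 2, applied at a nearest point of $\bar O$, then gives
$$B(p(x),3cs/4)\subset\bar O\qquad\text{for }x\in\mathcal N. \tag{8}$$

For all $x\in\mathbb R^d$, define
$$F(x)=\inf_{y\in\bar O}\big\{V(y)+A\,|y-p(x)|^2\big\},\qquad A=C_1\,\omega(s)/s^2.$$
Clearly $F\ge-M$.

Let $x\in\mathcal N$, and let $y\in\bar O$ satisfy $|y-p(x)|=\lambda s$ with $\lambda\ge c/4$. By Lemma 1, if $C_1$ is large enough,
$$|V(y)-V(p(x))|\le C(1+\lambda)\omega(s)\le C_1\lambda^2\omega(s).$$
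Such a point $y$ does no better in the infimum than $y=p(x)$. Hence, for $x\in\mathcal N$, the infimum may be restricted to $y\in B(p(x),cs/4)$. In particular $V(p(x))-\omega(s)\le F(x)\le V(p(x))$. By Lemma 1 again,
$$|F(x)-V(z)|\le C\omega(\delta)\qquad\text{if }z\in\bar O,\ |x-z|\le(a+1)\delta. \tag{9}$$

#### A.3.2 One update

**Lemma 7** *Let $\xi\in\mathcal N$, $t>0$ and $\rho\in\mathbb R$. Let $X$ be a random vertex with $|\mathbb E(X-\xi)|\le Ct$ and $\mathbb E|X-\xi|^2\le Ct$. Suppose that for each $y\in B(p(\xi),cs/4)$ there is a random point $Y\in\bar O$, defined jointly with $X$, such that*

*(i) $V(y)\ge t\rho+\gamma^t\mathbb EV(Y)-C\delta t$;*

*(ii) $\Delta=(Y-y)-(X-\xi)$ satisfies $|\mathbb E\Delta|\le C\delta t$ and $\mathbb E|\Delta|^2\le C\delta^2t$.*

*Then $t\rho+\gamma^t\mathbb EF(X)\le F(\xi)+C_2\,\omega(\delta)\,t$.*

**Proof.** By Taylor's formula, $\eta(X)-\eta(\xi)$ has mean $O(t)$ and mean square $O(t)$. So $\Delta'=\Delta-s(\eta(X)-\eta(\xi))$ also satisfies the bounds in (ii). Since $Y-p(X)=y-p(\xi)+\Delta'$ and $|y-p(\xi)|\le C\delta$,
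$$\mathbb EF(X)\le\mathbb EV(Y)+A\,\mathbb E|y-p(\xi)+\Delta'|^2\le\mathbb EV(Y)+A|y-p(\xi)|^2+CA\delta^2t.$$
Now $A\delta^2\le C\omega(\delta)$ and $\delta\le\omega(\delta)$. With (i), we get
$$t\rho+\gamma^t\mathbb EF(X)\le V(y)+A|y-p(\xi)|^2+C_2\,\omega(\delta)t.$$
Take the infimum over $y\in B(p(\xi),cs/4)$. ∎

The lemma applies to rule (5), with $t=\delta$ and $X=[\xi+\delta v+4K^2\delta^2w]$. The conditions on $X-\xi$ are clear. Let the record represent $(z,u)$, and let $Y$ be the point reached from $y$ after the time $\delta$ under $u$. Since $K\delta\le cs/2$, this piece of trajectory stays in $\bar O$ by (8). It also stays within $C\delta$ of $z$, so $r=\rho+O(\delta)$ and $f=v+O(\delta)$ along it. Then (2) gives (i). Moreover $\Delta=O(\delta^2)-\zeta$ with $\mathbb E\zeta=0$ and $|\zeta|^2\le h^2\le\delta^3$, which gives (ii).

#### A.3.3 Induction over the updates

Let $\kappa=C_3\,\omega(\delta)$ with $C_3$ large. We claim that $V_n(\xi)\le F(\xi)+\kappa$ for all $n$ and all vertices $\xi$.

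This holds for $n=0$, because $F\ge-M$. For an exit record representing $z$, inequalities (3) and (9) give, at each updated vertex,
$$\rho\le V(z)+\delta\le F(\xi)+\kappa.$$
For a motion record, Lemma 7 bounds each candidate value by
$$t\rho+\gamma^t(\mathbb EF(X)+\kappa)\le F(\xi)+C_2\,\omega(\delta)t+\gamma^t\kappa.$$
This is at most $F(\xi)+\kappa$ if $C_3\ge2C_2/\beta$, because $1-\gamma^t\ge\beta t/2$ for small $\delta$. The claim follows.

By (9), we conclude that
$$V_n(\xi)\le V(x)+C\omega(\delta)\qquad\text{for }x\in\bar O\text{ and vertices with }|\xi-x|\le2\delta. \tag{10}$$
Since $h\le\delta$, interpolation gives the upper bound in (6).

### A.4 THE LOWER BOUND

#### A.4.1 Discretization of a trajectory

We use the following theorem of Bárány and Grinberg (1981).

*Let $D_0,D_1,\dots$ be subsets of the unit ball of a normed space of dimension $q$, each containing $0$ in its convex hull. Then there are $c_k\in D_k$ such that every partial sum $c_0+\dots+c_k$ has norm at most $2q$.*

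Fix $x\in\bar O$ and a control $u(\cdot)$, with trajectory $y(\cdot)$ and exit time $\tau$. Let $N=\lceil\ln(1/\delta)/(\beta\delta)\rceil$. Put $m=\lfloor\tau/\delta\rfloor$ if $\tau\le N\delta$, and $m=N$ otherwise. The points $y_k=y(k\delta)$, $k\le m$, lie in $\bar O$. For $k<m$, let
$$g_k(u)=\big(f(y_k,u),\ \gamma^{k\delta}r(y_k,u)\big),\qquad\bar g_k=(\bar f_k,\bar r_k)=\frac1\delta\int_{k\delta}^{(k+1)\delta}g_k(u(t))\,dt.$$
Give $\mathbb R^{d+1}$ the norm $\|(v,\rho)\|=\max(|v|,|\rho|)$. The sets $g_k(U)-\bar g_k$ lie in the ball of radius $2K$, and their convex hulls contain $0$. So there are $u_k\in U$ with
$$\Big\|\sum_{j<k}\big(g_j(u_j)-\bar g_j\big)\Big\|\le4(d+1)K\qquad(k\le m). \tag{11}$$

Define $z_k=y_k+\delta\sum_{j<k}(f(y_j,u_j)-\bar f_j)$, so that $z_0=x$. Since $|y_{k+1}-y_k-\delta\bar f_k|\le K^2\delta^2/2$, we have
$$|z_k-y_k|\le4(d+1)K\delta,\qquad|z_{k+1}-z_k-\delta f(y_k,u_k)|\le K^2\delta^2/2. \tag{12}$$

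Let $G_m=R(y(\tau))-\delta$ if $\tau\le N\delta$, and $G_m=-M$ otherwise. For $k<m$, let
$$G_k=\delta\,(r(y_k,u_k)-\delta)+\gamma^\delta G_{k+1}.$$
Then $|G_k|\le C$, and
$$G_0\ge J(x;u(\cdot))-C\delta. \tag{13}$$
Indeed, by (11), $\delta\sum_{k<m}\gamma^{k\delta}r(y_k,u_k)$ differs from $\delta\sum_{k<m}\bar r_k$ by $O(\delta)$. The latter differs from $\int_0^{m\delta}\gamma^tr\,dt$ by at most $C\delta^2\sum_k\gamma^{k\delta}\le C\delta$. The remaining terms contribute $O(\delta)$, because either $0\le\tau-m\delta<\delta$ or $\gamma^{m\delta}\le\delta$.

#### A.4.2 Staying in the tube

Put $\theta=3\ln(1/\delta)/\delta$ and, for $q\in\mathbb R^d$,
$$\Phi(q)=\delta^3\sum_{i=1}^d\big(e^{\theta q_i}+e^{-\theta q_i}\big).$$
Then $\Phi(q)\ge1$ whenever $|q|_\infty\ge\delta$.

Given $q$, choose $w\in\{-1,1\}^d$ with $w_iq_i\le0$ for all $i$. Let $|g|\le2K^2\delta^2$, and let $\zeta$ be centered with $|\zeta|\le h$. We claim that
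$$\mathbb E\,\Phi(q+g+4K^2\delta^2w+\zeta)\le\Phi(q)+2d\delta^3. \tag{14}$$

By Hoeffding's lemma and the condition on $h$,
$$\mathbb Ee^{\pm\theta\zeta_i}\le e^{\theta^2h^2/2}\le e^{3\theta\delta^2/2}. \tag{15}$$
In each coordinate, the term $e^{-\theta w_iq_i}$ is multiplied in expectation by at most $\exp(-2K^2\theta\delta^2+3\theta\delta^2/2)\le1$. The other term, $e^{\theta w_iq_i}\le1$, becomes at most $\exp(8K^2\theta\delta^2)$ in expectation. This is at most $2$ for small $\delta$, which proves (14).

#### A.4.3 Induction over the sweeps

Take a constant $C_4\ge M+\max_k|G_k|$. We show, for $k=m,\dots,0$, that after $1+m-k$ sweeps every vertex satisfies
$$V_n(\xi)\ge G_k-C_4\big[\Phi(\xi-z_k)+2d\delta^3(m-k)\big]. \tag{16}$$
Since $V_n$ is nondecreasing, (16) persists once it holds.

If $|\xi-z_k|_\infty\ge\delta$, the right-hand side is at most $-M$ and there is nothing to prove. So assume $|\xi-z_k|_\infty<\delta$. By (12),
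$$|\xi-y_k|\le(5d+4)K\delta=a\delta-2K\delta. \tag{17}$$

Let $k=m$. If $\tau>N\delta$, then $G_m=-M$ and (16) is clear. Otherwise the first sweep contains an exit record representing $y(\tau)$. Since $|y(\tau)-y_m|\le K\delta$, this record updates $\xi$ by (17). Rule (4) gives $V_n(\xi)\ge G_m$.

Let $k<m$, and assume (16) for $k+1$. The next sweep contains a record representing $(y_k,u_k)$, with velocity $v$ and reinforcement $\rho$. By (17), it updates $\xi$. Put $q=\xi-z_k$ and $g=\delta v-(z_{k+1}-z_k)$. By (12), $|g|\le2K^2\delta^2$. With $w$ chosen as in A.4.2,
$$[\xi+\delta v+4K^2\delta^2w]-z_{k+1}=q+g+4K^2\delta^2w+\zeta.$$
By (5), (14) and the induction hypothesis, the new value at $\xi$ is at least
$$\delta\rho+\gamma^\delta G_{k+1}-C_4\big[\Phi(q)+2d\delta^3(m-k)\big].$$
Since $\rho\ge r(y_k,u_k)-\delta$, this gives (16) for $k$.

#### A.4.4 Proof of Theorem 3

After $1+N$ sweeps, (16) holds with $k=0$. Average it over $\xi=[x]$. By (15), $\mathbb E\Phi([x]-x)\le4d\delta^3$. With (13),
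$$V_n(x)\ge G_0-C\delta^3(N+1)\ge J(x;u(\cdot))-C\delta.$$
Taking the supremum over controls gives the lower bound in (6). The upper bound was proved in A.3.

If $V$ is continuous on $\bar O$, then $\omega(\delta)\to0$ and the convergence is uniform. Conversely, a uniform limit of the continuous functions $V_n$ is continuous. ∎

### A.5 PROOF OF THEOREM 6

Recall that $t=\delta^5$ and $h\le\delta^4$.

#### A.5.1 Upper bound

We check the hypotheses of Lemma 7 for rule (7). Let the record represent $(z,u)$, and let $(v',S')$ be admissible in (7). Multiplying $S'$ on the right by an orthogonal matrix does not change the law of $S'W_t$. So we may assume
$$|v'-f(z,u)|\le2\delta,\qquad|S'-\sigma(z,u)|\le2\delta.$$
Let $X=[\xi+tv'+S'W_t]$. Then $X-\xi$ has mean $O(t)$ and mean square $O(t)$.

Given $y\in B(p(\xi),cs/4)$, run the diffusion from $y$ under $u$, driven by the same $W$. Let $T$ be the minimum of $t$ and the first time at which it is at distance $cs/2$ from $y$. Put $Y=Y_T$. By (8), the path stays in $\bar O$ up to $T$. Since $\mathbb E\sup_{t'\le t}|Y_{t'}-y|^2\le Ct$,
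$$\mathbb P(T<t)\le Ct/\delta^2=C\delta^3.$$
Up to $T$, the path is within $C\delta$ of $z$. So (2) gives (i), with an error at most $C\delta t+Ct\,\mathbb P(T<t)$.

For (ii), write
$$\Delta=\int_0^t\big(\mathbf 1_{t'\le T}f(Y_{t'},u)-v'\big)\,dt'+\int_0^t\big(\mathbf 1_{t'\le T}\,\sigma(Y_{t'},u)-S'\big)\,dW_{t'}-\zeta.$$
Each integrand is $O(\delta)$ up to $T$ and bounded afterwards, so its mean square is $O(\delta^2)$. The stochastic integral and $\zeta$ are centered, and $h^2\le\delta^2t$. This gives (ii).

The induction of A.3.3 now applies unchanged and gives (10). For $x\in\bar O$, the number $\tilde V_n(x)$ is an average of values $V_n(\xi)$ with $|\xi-x|\le2\delta$. Hence $\tilde V_n(x)\le V(x)+C\omega(\delta)$.

#### A.5.2 Lower bound

Let $\psi$ be the convolution of $k_\delta$ with the hat function of the vertex $0$. It is nonnegative and supported in $B(0,2\delta)$. By lattice invariance,
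$$\sum_\xi\psi(z-\xi)=1,\qquad\tilde V_n(z)=\sum_\xi\psi(z-\xi)V_n(\xi).$$

Write $V^j$ for the iterate at the end of sweep $j$. Fix $(z,u)\in\bar O\times U$, and consider the random lattice vector
$$I=[\,tf(z,u)+\sigma(z,u)W_t\,].$$
Sweep $j+1$ contains a record representing $(z,u)$. This record updates all the vertices in $B(z,2\delta)$. For a suitable orthogonal $H$, the pair $(f(z,u),\sigma(z,u)H)$ is admissible in (7). By monotonicity and lattice invariance, these vertices satisfy
$$V^{j+1}(\xi)\ge t(r(z,u)-\delta)+\gamma^t\,\mathbb EV^j(\xi+I).$$
Multiply by $\psi(z-\xi)$ and sum. Since $I$ is a lattice vector, we get
$$\tilde V^{j+1}(z)\ge t(r(z,u)-\delta)+\gamma^t\,\mathbb E\tilde V^j(z+I).$$

Let $N=\lceil\delta^{-6}\rceil$ and $Z=\frac1N\sum_{j=1}^N\tilde V^j$. Average the last inequality over $j=1,\dots,N$. The iterates are bounded and $1/N\le\delta t$, so
$$Z(z)\ge t\,r(z,u)+\gamma^t\,\mathbb EZ(z+I)-C\delta t. \tag{18}$$

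The function $Z$ is smooth on $\mathbb R^d$, with $|D^iZ|\le C\delta^{-i}$ for $i\le4$. Let
$$L=f(z,u)\cdot D+\tfrac12{\rm tr}\big(\sigma\sigma^\top(z,u)D^2\big),$$
an operator with constant coefficients. The centered rounding changes the expectation of $Z$ by $O(h^2\delta^{-2})$. Two applications of Itô's formula then give
$$\mathbb EZ(z+I)=Z(z)+t\,LZ(z)+O(t^2\delta^{-4}+h^2\delta^{-2}).$$
The error is $O(\delta t)$. Insert this in (18), expand $\gamma^t$ and divide by $t$:
$$LZ(z)-\beta Z(z)+r(z,u)\le C\delta\qquad\text{for all }(z,u)\in\bar O\times U. \tag{19}$$

For $z\in\Gamma$, the first sweep raises every vertex in $B(z,2\delta)$ to at least $R(z)-\delta$. So $Z\ge R-\delta$ on $\Gamma$.

Take any control from $x\in\bar O$. Apply Itô's formula to $\gamma^{t'}Z(Y_{t'})$ up to $\min(\tau,T')$, and let $T'\to\infty$. By (19) and the bound on $\Gamma$, we obtain $Z(x)\ge\mathbb EJ-C\delta$. Hence $Z\ge V-C\delta$ on $\bar O$. Finally $\tilde V_n\ge Z$ after $1+N$ sweeps, by monotonicity. ∎

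### A.6 PROOFS OF OPTIMALITY

**Proof of Theorem 4.** Let $x,y\in\bar O$ with $|x-y|\le\delta/2$, and translate the whole problem by $x-y$. A record that represented $(z,u)$ at resolution $\delta/2$ now represents $(z+x-y,u)$ at resolution $\delta$. The same holds for exit records, so Hyp. 3 holds for the translated problem. The point $x$ belongs to both closed domains, and the two value functions take the values $V(x)$ and $V(y)$ there. So $\hat V$ errs by at least $|V(x)-V(y)|/2$ for one of the two problems.

Next, put $\epsilon=\delta/(2\max(1,\beta))$ and replace $(r,R)$ by $(r+\beta\epsilon,R+\epsilon)$. The records again satisfy Hyp. 3 at resolution $\delta$, and the value function becomes $V+\epsilon$. So $\hat V$ errs by at least $\epsilon/2$ for one of the two problems.

Choose $x,y$ attaining at least half of the supremum in the definition of $\omega(\delta/2)$. The larger of the two lower bounds is then at least $\omega(\delta/2)/C$. Lemma 1 concludes the proof. ∎

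**Proof of Proposition 5.** We first recall the FERL rule. Let a trajectory cross a simplex from $x$ to $y$ in time $\tau_x$ under $u$. Let $\xi$ be the vertex opposite to the exit face, let $\lambda$ be the barycentric coordinate of $x$ at $\xi$, and put $t=\tau_x/\lambda$. An accepted update sets
$$Q(\xi,u)\leftarrow t\,r(x,u)+\gamma^t\,V_n^{\rm FERL}\big(\xi+(y-x)/\lambda\big).$$
The acceptance conditions place the point $\xi+(y-x)/\lambda$ in the simplex. The value at an interior vertex is $\max_uQ(\xi,u)$, and the other vertices receive observed values of $R$.

Let $O$ be the unit disc and $\beta=1$. Let $U$ consist of three unit vectors at mutual angles $2\pi/3$, one of which is $u_0=(1,0)$. Let $f(x,u)=u$. The speed is $1$, and (1) holds with $\nu=1/2$. Put
$$R(x)=r(x,u_0)=|x_2|,\qquad r(x,u)=|x_2|-1\quad(u\ne u_0).$$
Along any trajectory, $r\le|x_2|-\frac d{dt}|x_2|$ almost everywhere, with equality under $u_0$. Integrating against $e^{-t}$ gives $V(x)=|x_2|$.

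Take a mesh which, in $B(0,3/4)$, consists of equilateral triangles of side $h$ with one vertical edge, and which has a vertex at $0$. With zero initial values, $Q(\cdot,u_0)$ and $V_n^{\rm FERL}$ remain nonnegative. For $\xi\in B(0,1/2)$, every accepted update of $(\xi,u_0)$ has $t=\sqrt3h/2$ and evaluates the iterate at the midpoint of the two vertices $\xi_\pm=\xi+(t,\pm h/2)$.

Under the exploration hypothesis of Munos (1996), these updates occur infinitely often. So $\underline V=\liminf_nV_n^{\rm FERL}\ge0$ satisfies
$$\underline V(\xi)\ge t\,(|\xi_2|-h)+\tfrac12e^{-t}\big(\underline V(\xi_+)+\underline V(\xi_-)\big).$$
Iterate this $m=\lfloor1/(2h)\rfloor$ times from $0$. Let $S_k$ be a simple random walk, for which $\mathbb E|S_k|\ge\sqrt{k/3}$. For small $h$,
$$\underline V(0)\ge\sum_{k<m}t\,e^{-kt}\Big(\frac h2\,\mathbb E|S_k|-h\Big)\ge\sqrt h/C.$$
Since $V(0)=0$, this proves the proposition. ∎
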